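# The cost of keeping $N$ survivors in tree coding of symmetric sources and channels

Claude

*Autonomous unpublished manuscript*

Tridenski and Zamir [1] express the exponents of random source and channel codes through one function, $R(P,Q,D)$. Their encoders and decoders search the whole codebook. We ask what is lost when the search can hold only $N$ candidates, as in the Viterbi algorithm and the $M$-algorithm. For symmetric sources and fixed-rate tree codes, the loss is governed by the length
$$L_N\;\triangleq\;\ln N+3\ln\ln N .$$
We find, up to a constant factor, the number of survivors or trellis states that the best code needs to come within $\varepsilon$ of the distortion–rate function. The same loss appears in the correct-decoding exponent of a symmetric channel, over a range of rates above capacity. We also find, up to a constant factor, the encoding failure exponent of the $M$-algorithm on a random tree, for small $\varepsilon$. For bounded steps, the proof establishes the $\ln\ln N$ term that Brunet, Derrida, Mueller and Munier [2] predicted for the speed of $N$ particles under selection.

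A *tree code* of depth $n$ has $b\ge2$ branches leaving each vertex, and each branch is labelled by $\ell$ letters. Its rate is $R=(\ln b)/\ell$. An encoder or decoder *keeps $N$ survivors* if, after reading $t\ell$ input letters, it holds a list of at most $N$ paths of length $t$, each extending a path of the previous list. It outputs a member of the last list. The lists may depend in any way on the whole code and on the letters read so far. The *$M$-algorithm* keeps the $N$ paths of least distortion. The Viterbi algorithm finds the best path of an $N$-state trellis code with $N$ survivors, so our converses hold for such a code with any encoder.

A source is *symmetric* if it is memoryless, uniform on a finite alphabet, and its finite distortion matrix has rows that are permutations of one another and columns that are permutations of one another. Let $Q$ be uniform on the reproduction alphabet. The *random tree code* has i.i.d. labels drawn from $Q$. The variables $d(X,\hat x)$ for fixed $\hat x$, and $d(x,\hat X)$ for fixed $x$, all have the same law; let $d$ have this law. By [1, Lemma 1], the rate–distortion function is then
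$$R(P,Q,D)=\sup_{s\ge0}\big\{-sD-\ln \mathbb E\,e^{-sd}\big\}. \tag{1}$$
We assume throughout that $R<R_{\max}\triangleq-\ln\Pr\{d=\min d\}$. Let $D$ solve $R(P,Q,D)=R$, let $s\in(0,\infty)$ attain (1), and define
$$V\triangleq s^2\frac{\partial^2}{\partial s^2}\ln\mathbb E\,e^{-sd},\qquad \lambda(\varepsilon)\triangleq\pi\sqrt{\frac{V}{2s\varepsilon}},\qquad N_\varepsilon\triangleq\varepsilon^{3/2}e^{\lambda(\varepsilon)} .$$
Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $N$, $n$ or $\varepsilon$. The limit $n\to\infty$ is taken first, and a statement about it refers to both the upper and the lower limit.

Sections I–IV state the results, Section V compares them with earlier work, and Sections VI–XII contain the proofs.

## I. Excess distortion with $N$ survivors (for sources)

Let $D_N$ be the infimum of the mean distortion per letter over all depths, all tree codes with the given $b$ and $\ell$, and all encoders that keep $N$ survivors.

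**Theorem 1.** *For a symmetric source and $R<R_{\max}$, as $N\to\infty$,*
$$D_N=D+\frac{\pi^2V}{2s\,\big(\ln N+3\ln\ln N+O(1)\big)^2}. \tag{2}$$
*The same formula holds for the best trellis code with $N$ states and, as $n\to\infty$, for the $M$-algorithm on the random tree code.*

Inverting (2), the least number of survivors, or of states, that gives distortion $D+\varepsilon$ is $\asymp N_\varepsilon$ as $\varepsilon\to0$. Thus designing the code and the selection rule saves at most a constant factor over random labels and the $M$-algorithm. The proof is in Section XI.

## II. Correct-decoding exponent with $N$ survivors (for channels)

Let $P(y|x)>0$ be a discrete memoryless channel whose rows are permutations of one another, and whose columns are also. Associate with it the uniform source on $\mathcal Y$ with distortion $-\ln P(y|x)$, and take $D,s,V,R_{\max}$ from this source. For $R$ between the capacity and $R_{\max}$, the correct-decoding exponent of [1, Sec. VIII], which is optimal for block codes [3], is
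$$E_c(R)=R-\ln|\mathcal Y|+D .$$
Let $P_c$ be the largest probability of decoding a uniformly chosen path correctly, over all tree codes of depth $n$ and all decoders that keep $N$ survivors.

**Theorem 2.** *For such a channel and $R$ strictly between the capacity and $R_{\max}$, as $N\to\infty$,*
$$\lim_{n\to\infty}\Big\{-\frac1{n\ell}\ln P_c\Big\}=E_c(R)+\frac{\pi^2V}{2s\,\big(\ln N+3\ln\ln N+O(1)\big)^2}.$$

The excess exponent of the channel therefore equals the excess distortion of the source, up to $O(\ln^{-3}N)$. The proof is in Section XI.

## III. Encoding failure exponent with $N$ survivors

Let $P_f$ be the probability that the distortion per letter exceeds $D+\varepsilon$. With a full search of a random block code, the exponent of $P_f$ is infinite for a symmetric source [1, Theorem 2]. For the $M$-algorithm it is finite and of order $N$.

**Theorem 3.** *For a symmetric source and $R<R_{\max}$ there are $c,C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

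*(a) If $N\le cN_\varepsilon$, then $P_f\to1$ as $n\to\infty$, for all tree codes and all encoders that keep $N$ survivors.*

*(b) If $N\ge CN_\varepsilon$, then the $M$-algorithm, averaged over the random tree code, has*
$$\lim_{n\to\infty}\Big\{-\frac1{n\ell}\ln P_f\Big\}\;\asymp\;N e^{-\lambda(\varepsilon)} .$$

The proof is in Section XII.

## IV. Speed of $N$ particles and cost of sequential search

Let $\zeta$ be a bounded random variable and $\Lambda(\theta)=\ln\mathbb E\,e^{\theta\zeta}$. Assume that $\theta\Lambda'(\theta)-\Lambda(\theta)=\ln b$ for some $\theta>0$, and put $v=\Lambda'(\theta)$ and $\sigma^2=\theta^2\Lambda''(\theta)$. Place independent copies of $\zeta$, called *steps*, on the branches of the $b$-ary tree. The value of a path is the sum of its steps.

In the *$N$-particle system*, each particle is replaced by its $b$ children and the $N$ highest are kept. Let $v_N$ be the limit of $1/n$ times the expected highest value at depth $n$.

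A *sequential search* repeatedly expands a vertex, which reveals the $b$ steps leaving it. It may expand the root or any child of an expanded vertex, and it chooses using the steps revealed so far and independent randomness. It outputs a path of length $n$ whose steps have all been revealed.

**Theorem 4.** *Under these assumptions, as $N\to\infty$,*
$$v_N=v-\frac{\pi^2\sigma^2}{2\theta\ln^2N}+\frac{3\pi^2\sigma^2\ln\ln N}{\theta\ln^3N}+O\Big(\frac1{\ln^3N}\Big). \tag{3}$$
*The same formula gives the best limiting mean value per step among all sequential searches with at most $Nn$ expansions on average.*

On the random tree code, therefore, no stack or backtracking search saves more than a constant factor over the $M$-algorithm. The proof is in Section XI.

## V. Comparison with earlier results

Gallager [4] and Viterbi and Omura [5] showed that tree and trellis codes approach the distortion–rate function. Achievability bounds for trellis codes were given by Zhou and Zhang [6] for the redundancy, and by Hen and Merhav [7] for the failure exponent.

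The first correction in (3) was predicted by Brunet and Derrida [8]. Bérard and Gouéré [9] proved it for $b=2$, allowing unbounded steps, with tools from Pemantle [10] and Gantert, Hu and Shi [11]. Their theorem gives the leading term of (2) for the $M$-algorithm on a binary random tree. For Bernoulli steps, Pemantle bounded the search cost per level from below by $\exp(c\varepsilon^{-1/2})$.

The second correction was predicted in [2]. The rigorous results at this order that we know concern continuous models:

- Berestycki, Berestycki and Schweinsberg [12] analysed branching Brownian motion with absorption.
- Maillard [13] found the fluctuations of $N$ selected Brownian particles over times of order $\ln^3N$.
- Mueller, Mytnik and Quastel [14] obtained the speed of a noisy KPP front, with an error of the order of the second correction.

We know of no earlier proof of (3) for the long-time speed of the $N$-particle system. A law of the form of Theorem 3(b) was derived nonrigorously for reaction fronts by Meerson and Sasorov [15].

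The weight $e^y\sin(\pi y/L)$ and the use of two moments in a strip come from [8], [12], and the coupling by rank comes from [9]. Our additions are the potentials of Sections VII and VIII, and the treatment of selection by counting pairs in Section X. The potential of Section VII needs no independence between branches, which is why it gives a converse for every code.

We do not identify the $O(1)$ in (2). Asymmetric sources, unbounded steps, irregular branching, and channel rates at or below capacity are not treated.

## VI. Derivation of an oscillating solution

For a symmetric source, let $\zeta$ be minus the distortion of one branch. Then $\theta=s$, $v=-\ell D$ and $\sigma^2=\ell V$. In all cases we use the normalized step $\xi=\theta(\zeta-v)$, for which
$$b\,\mathbb E\,e^{\xi}=1,\qquad b\,\mathbb E\,\xi e^{\xi}=0,\qquad b\,\mathbb E\,\xi^2e^{\xi}=\sigma^2>0. \tag{4}$$
Fix $B$ with $|\xi|+1\le B$. The *position* $S_u$ of a vertex $u$ is the sum of the normalized steps leading to it. A path of length $n$ with distortion $D+\varepsilon$ per letter has position
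$$-ns\ell\varepsilon=-n\,\frac{\pi^2\sigma^2}{2\lambda(\varepsilon)^2}. \tag{5}$$
Below, $L$ is a large parameter, and constants do not depend on it.

**Lemma 1.** *There are $\beta=1+O(L^{-2})$ and*
$$\kappa=\kappa(L)=\frac{\pi^2\sigma^2}{2L^2}+O(L^{-4}) \tag{6}$$
*such that $g(y)\triangleq Le^{\beta y}\sin(\pi y/L)$ satisfies*
$$b\,\mathbb E\,g(y+\xi+\kappa)=g(y),\qquad y\in\mathbb R. \tag{7}$$

*Proof:* The function $F(z)=z^{-1}\ln(b\,\mathbb E\,e^{z\xi})$ is analytic near $1$ and real on the real axis. By (4), $F(1)=F'(1)=0$ and $F''(1)=\sigma^2$. Put $\omega=\pi/L$. The quotient $\operatorname{Im}F(\beta+\mathrm i\omega)/\omega=F'(\beta)+O(\omega^2)$ is analytic in $(\beta,\omega^2)$. By the implicit function theorem it vanishes at some $\beta=1+O(\omega^2)$. At this point $F(\beta+\mathrm i\omega)$ is real and equals $-\sigma^2\omega^2/2+O(\omega^4)$; call it $-\kappa$. Then $b\,\mathbb E\,e^{(\beta+\mathrm i\omega)(\xi+\kappa)}=1$. Multiply by $Le^{(\beta+\mathrm i\omega)y}$ and take imaginary parts. $\square$

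Fix $0<\rho<1$, put $a=L-B-4/(1-\rho)$, and define
$$G(y)\triangleq\frac{2g(y)}{(1-\rho)g(a)}\quad(0\le y\le a+B),\qquad G(y)\triangleq0\quad(y<0).$$

**Lemma 2.** *For large $L$ the function $G$ is continuous and nonnegative, and*
$$G'\ge\rho G\ \text{ for } y\ne0,\qquad G'\ge\rho G+1\ \text{ on }[a,a+B], \tag{8}$$
$$b\,\mathbb E\,G(y+\xi+\kappa)\le G(y)+Ce^{-L}\quad\text{for } y\le a, \tag{9}$$
*where $C$ may depend on $\rho$.*

*Proof:* Since $\cot x\le1/x$ on $(0,\pi)$, for $0<y\le a+B$ we have
$$\frac{g'(y)}{g(y)}=\beta-\frac\pi L\cot\frac{\pi(L-y)}L\ \ge\ \beta-\frac1{L-y}\ \ge\ \frac{1+\rho}2 .$$
Thus $G$ increases and $G'-\rho G\ge\frac{1-\rho}{2}G$. As $G(a)=2/(1-\rho)$, this gives (8). Next, $g(a)\asymp e^L$, and $|g(y)|\le\pi|y|e^{\beta y}\le C$ for $y\le0$. So on $(-\infty,a+B]$ the function $G$ differs from a multiple of $g$ by at most $Ce^{-L}$, and (9) follows from (7). $\square$

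## VII. Upper bound on the best survivor

Consider nonempty lists $\mathcal L_t$ of at most $N$ vertices, with $\mathcal L_0$ the root and $\mathcal L_{t+1}$ a set of children of $\mathcal L_t$. Suppose that the lists and their positions are adapted to a filtration $\mathcal F_t$. Suppose also that, given $\mathcal F_t$, each step leaving $\mathcal L_t$ has the law of $\xi$. The steps may depend on one another arbitrarily. Let $S^*_t$ be the highest position in $\mathcal L_t$.

**Lemma 3.** *For fixed $0<\rho<1$, all large $L$, and all $N$ and $n$,*
$$\mathbb E\,e^{\rho S_n^*}\le\exp\big\{\rho L-n\rho\kappa(L)+CnNe^{-L}\big\}.$$

*Proof:* For $m\ge S_t^*-a-B$ define
$$U_t(m)\triangleq e^{\rho m}\Big(1+\sum_{u\in\mathcal L_t}G(S_u-m)\Big),\qquad U_t^*\triangleq\min_{m\ge S_t^*-a}U_t(m).$$
Apart from finitely many points,
$$U_t'(m)=e^{\rho m}\Big(\rho-\sum_{u\in\mathcal L_t}(G'-\rho G)(S_u-m)\Big).$$
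For $S_t^*-a-B\le m\le S_t^*-a$, (8) shows that the highest vertex contributes at least $1$ to this sum and the others at least $0$. So $U_t$ decreases on that interval, and
$$U_t^*\le U_t(m)\quad\text{for all } m\ge S^*_t-a-B. \tag{10}$$
Let $m_t$ be the smallest minimizer in the definition of $U_t^*$. Then
$$\begin{aligned}\mathbb E[U^*_{t+1}\mid\mathcal F_t]&\overset{(a)}{\le}\mathbb E[U_{t+1}(m_t-\kappa)\mid\mathcal F_t]\\&\overset{(b)}{\le}e^{\rho(m_t-\kappa)}\Big(1+\sum_{u\in\mathcal L_t}G(S_u-m_t)+CNe^{-L}\Big)\\&\le e^{-\rho\kappa}\,(1+CNe^{-L})\,U_t^* .\end{aligned}$$
Here (a) is (10), since every child lies at most $a+B$ above $m_t-\kappa$. In (b) we add back the discarded children, using $G\ge0$, and apply (9) to each parent.

Finally, $U_0^*\le U_0(0)=1$ and $U_n^*\ge e^{\rho(S_n^*-L)}$. $\square$

## VIII. Upper bound for sequential search

**Lemma 4.** *If a sequential search makes $\mathcal N$ expansions and outputs a vertex of depth $n$ at position $S$, then for large $L$*
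$$\mathbb E\,S\le L-n\kappa(L)+Ce^{-L}\,\mathbb E\,\mathcal N .$$

*Proof:* Take $G$ with $\rho=1/2$. For $0\le z\le p$ define
$$H(z,p)\triangleq\max_{0\le y\le a}\{zy-pG(y)\}.$$
Then $0\le H\le Lz$, and $H$ is nonincreasing in $p$. Since $G=0$ below $0$ and $G'\ge1$ on $[a,a+B]$,
$$H(z,p)\ge zy-pG(y)\quad\text{for all }y\le a+B. \tag{11}$$

Let $\mathcal G_u$ be generated by the steps on the path to $u$. Given $\mathcal G_u$, let $z_u$ be the probability that the output path passes through $u$, and let $p_u$ be the probability that $u$ is expanded. At depth $n$ put $p_u=z_u$. Nothing below $u$ is seen before $u$ is expanded, so that event depends only on the other steps and the independent randomness. Hence, for the children $u'$ of $u$,
$$z_{u'}\le p_{u'}\le p_u,\qquad \sum_{u'}\mathbb E[z_{u'}\mid\mathcal G_u]=z_u .$$

Write $H_u=H(z_u,p_u)$, let $y_u$ attain this maximum, and let $\xi_{u'}$ be the step into $u'$. By (11),
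$$H_{u'}\ge H(z_{u'},p_u)\ge z_{u'}(y_u+\xi_{u'}+\kappa)-p_uG(y_u+\xi_{u'}+\kappa).$$
Summing over $u'$ and using (9),
$$\sum_{u'}\mathbb E\,H_{u'}\ \ge\ \mathbb E\,H_u+\sum_{u'}\mathbb E[z_{u'}\xi_{u'}]+\kappa\,\mathbb E\,z_u-Ce^{-L}\,\mathbb E\,p_u .$$
Now sum over all $u$ of depth less than $n$. The terms $H$ telescope, and those of depth $n$ total at most $L$. The terms $\mathbb E[z_{u'}\xi_{u'}]$ total $\mathbb E\,S$, the terms $\mathbb E\,z_u$ total $n$, and the terms $\mathbb E\,p_u$ total at most $\mathbb E\,\mathcal N$. $\square$

## IX. Moments of the branching walk in a strip

In this section there is no selection. Particles branch with independent steps $\xi+\kappa$, and a particle dies when its height leaves $J=[B,L-B]$. For $x\in J$, let $M_tf(x)$ be the expected sum of $f$ over the heights of the living particles at time $t$, starting from one particle at $x$.

Put $\delta(y)=\min\{y,L-y\}$, so that $g(y)\asymp e^y\delta(y)$ on $[0,L]$. A child that leaves $J$ stays in $[0,L]$, where $g\ge0$, and its parent has $\delta\le2B$. Therefore (7) gives
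$$g-Cg\,\mathbb 1_{\{\delta\le2B\}}\ \le\ M_1g\ \le\ g\qquad\text{on }J. \tag{12}$$

Let $\psi(y)=e^{2y/3}$. Put $q_t=L^{-10}$ for $0\le t\le L^{3/2}$, and $q_t=\min\{t,L^2\}^{-3/2}$ for larger $t$. For $T\le L^3$,
$$\sum_{t\le T}q_t\le TL^{-3}+CL^{-3/4},\qquad \sum_{t\le T}q_t^2\le CL^{-3}. \tag{13}$$

**Lemma 5.** *Fix $0<\alpha<1/4$ and let $L$ be large enough, depending on $\alpha$. If $\delta(x)\ge\alpha L/2$, then for all $t\ge0$*
$$M_t\big(g\mathbb 1_{\{\delta\le2B\}}\big)(x)+e^{-L}M_t(g^2)(x)+M_t\psi(x)\le Cq_t\,g(x). \tag{14}$$
*For every $x\in J$,*
$$M_t\psi(x)\le Cq_t\,g(x)+Ce^x\mathbb 1_{\{x\le L/2\}}\quad(t\ge0), \tag{15}$$
$$M_t\big(g\mathbb 1_{\{\delta\le2\alpha L\}}\big)(x)\le C\alpha^3g(x)\quad(t\ge L^2). \tag{16}$$
*The constants do not depend on $\alpha$.*

*Proof:* Let $X_t$ be the random walk whose step law has density $be^{\xi}$ with respect to the law of $\xi$. By (4) it is centred, with variance $\sigma^2$ per step. Put $Y_t=x+X_t+\kappa t$, and let $\mathcal A_t$ be the event that $Y_0,\dots,Y_t\in J$. Summing over the $b^t$ descendants,
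$$M_tf(x)=e^{x+\kappa t}\,\mathbb E\big[e^{-Y_t}f(Y_t);\,\mathcal A_t\big]. \tag{17}$$
We claim that for $x,y\in J$ and $t\ge1$,
$$e^{\kappa t}\Pr\{\mathcal A_t,\ |Y_t-y|\le1\}\le\frac{C\,\delta(x)\delta(y)}{\min\{t,L^2\}^{3/2}} . \tag{18}$$

By optional stopping, $X$ leaves $[-h,\sqrt t\,]$ at the top with probability at most $(h+B)/\sqrt t$. Its mean exit time is at most $(h+B)(\sqrt t+B)/\sigma^2$. So $X$ stays above $-h$ for $t$ steps with probability at most $C(h+1)/\sqrt t$, and the same holds for $-X$.

Let $3\le t\le L^2$, so that $\kappa t\le C$; the case $t\le2$ is trivial. Split the steps into three nearly equal parts. The event in (18) requires three things:

- The first part does not move more than $\delta(x)+C$ toward the end of the strip nearer to $x$.
- The last part, read backward, does not move more than $\delta(y)+C$ toward the end nearer to $y$.
- The sum of the middle part falls in an interval of length $2$ determined by the other two parts.

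The parts are independent, and the third requirement has conditional probability at most $C/\sqrt t$ by the Berry–Esseen theorem. This proves (18) for $t\le L^2$. For larger $t$, apply this case to the last $\lfloor L^2\rfloor$ steps. For the earlier steps use $e^{\kappa t}\mathbb E[\delta(Y_t);\mathcal A_t]\le C\delta(x)$, which follows from (17) and $M_tg\le g$.

For $t>L^{3/2}$ and $f\ge0$, (17) and (18) give
$$M_tf(x)\le Cq_t\,g(x)\sum_{j\in\mathbb Z}\ \sup_{y\in J\cap[j,j+1]}e^{-y}\delta(y)f(y).$$
The sum is at most $Ch^3$ for $f=g\mathbb 1_{\{\delta\le h\}}$, at most $Ce^L$ for $f=g^2$, and at most $C$ for $f=\psi$. This proves the lemma for these $t$.

For $t\le L^{3/2}$, Hoeffding's inequality gives $|Y_t-x|\le L^{7/8}$ except with probability $2e^{-cL^{1/4}}$. For $f=g\mathbb 1_{\{\delta\le2B\}}$, $e^{-L}g^2$ or $\psi$, the function $e^{-y}f(y)$ is at most $Ce^{-\delta(y)/3}$ on $J$. So (17) gives (14). Since $e^{-y}\psi(y)=e^{-y/3}$, it also gives (15). $\square$

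## X. Lower bound on the best survivor

We model selection by marks on the walk of Section IX. At each time $t\ge1$ some living particles are marked, and later steps are independent of the past and of these marks. We say that the marking has *capacity* $N_1$ if, given the past and the heights $y_u$ at time $t$, each particle $u$ is marked with probability at most
$$\frac1{N_1}\,\#\{u'\ne u:\ y_{u'}\ge y_u\}. \tag{19}$$
A living particle is *good* if neither it nor any of its ancestors is marked.

**Lemma 6.** *There are constants $\alpha,c_1,C>0$ with the following property. Let $L$ be large, $L^2\le T\le2\alpha L^3$ and $r\ge0$. Start from heights $x_u$ with*
$$\delta(x_u)\ge\alpha L/2,\qquad e^{L+r}/L\le\sum_ue^{x_u}\le2e^{L+r}/L .$$
*Then, except with probability at most $C\big(e^{-r}+e^{L+r}/(N_1L^3)\big)$, the good particles at time $T$ with $\delta(y_u)>2\alpha L$ satisfy $\sum e^{y_u}\ge c_1e^{L+r}/L$.*

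*Proof:* Write $m_t(f)=\sum_uM_tf(x_u)$ and $Z_0=m_0(g)$. Let $Z$ be the sum of $g\mathbb 1_{\{\delta>2\alpha L\}}$ over the living particles at time $T$. By (12)–(14) and (16),
$$\mathbb E\,Z\ge Z_0\big(1-C\alpha-CL^{-3/4}-C\alpha^3\big).$$
Fix $\alpha$ so small that $\mathbb E\,Z\ge Z_0/2$ for large $L$. From now on $Z_0\asymp e^{L+r}$.

Sort the ordered pairs of distinct particles at time $t$ by their last common ancestor, if they have one. Since siblings have independent steps, for $f\ge0$
$$\mathbb E\sum_{u\ne u'}f(y_u)f(y_{u'})\le m_t(f)^2+\sum_{\tau<t}m_\tau\big((M_{t-\tau}f)^2\big). \tag{20}$$
With $M_tg\le g$, (13) and (14), this gives
$$\operatorname{Var}Z\le\sum_{\tau\le T}m_\tau(g^2)\le CZ_0e^L .$$
By Chebyshev's inequality, $\Pr\{Z<Z_0/4\}\le Ce^{-r}$.

Let $Z'$ be the part of $Z$ carried by particles that are not good. Then
$$\begin{aligned}\mathbb E\,Z'&\overset{(a)}{\le}\frac1{N_1}\sum_{t=1}^T\mathbb E\sum_{u\ne u'}g(y_u)\mathbb 1_{\{y_{u'}\ge y_u\}}\\&\overset{(b)}{\le}\frac C{N_1}\sum_{t=1}^T\mathbb E\sum_{u\ne u'}\psi(y_u)\psi(y_{u'})\\&\overset{(c)}{\le}\frac C{N_1}\Big(Z_0^2\sum_{t\le T}q_t^2+Z_0e^L\sum_{\tau\le T}q_\tau\sum_{t\le T}q_t^2+T^2Z_0e^{L/2}\Big)\\&\overset{(d)}{\le}CZ_0\,\frac{e^{L+r}}{N_1L^3}.\end{aligned}$$
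The steps are justified as follows.

(a) The descendants of a particle marked at height $y$ carry expected weight at most $g(y)$. The probability of the mark is bounded by (19).

(b) We have $g(y)\le Cye^y\le C\psi(y)^2$, and $\psi$ increases.

(c) Apply (20), (14) and (15). For the last term use $e^{2x}\mathbb 1_{\{x\le L/2\}}\le Ce^{L/2}g(x)$ on $J$, and $m_\tau(g)\le Z_0$.

(d) Apply (13).

By Markov's inequality, $Z-Z'\ge Z_0/8$ except with the stated probability. It remains to use $g(y)\le CLe^y$. $\square$

We apply Lemma 6 to two systems of exactly $N$ particles with independent steps $\xi$. The first is the $N$-particle system. The second is a *random trellis*, which has one particle in each of $N$ states. At each stage, the $j$-th branches of the states are connected to the next states by an independent uniform permutation, for $j=1,\dots,b$. Each state keeps the highest of its $b$ arrivals.

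Put $K=\ln N$, $T=\lceil\alpha K^3\rceil$ and $\kappa_N=\kappa(L_N)$. Define the *level* of the population at time $t$ by
$$\Psi_t\triangleq\max\Big\{m:\sum_u\varphi(S_u-m)\ge1\Big\},\qquad\varphi(z)\triangleq\min\{e^z,N^{-\alpha}\}\,\mathbb 1_{\{z\ge-(1-\alpha)K\}} .$$
The level is finite and nondecreasing in each position, and $S_t^*\ge\Psi_t-K$. In both systems the $j$-th highest position drops by at most $B$ per stage. Hence the loss in one block,
$$\Delta\triangleq\Psi_0-\Psi_T-\kappa_NT,$$
is always at most $CK^3$.

**Lemma 7.** *For large $N$ and any initial positions, $\mathbb E\,\Delta\le C$ in both systems. In the $N$-particle system, also $\mathbb E\,e^{\Delta}\le C$.*

*Proof:* Let $0\le r\le4\ln K$, and let $1\le k\le K^4$ be an integer, with $k=1$ for the trellis. We show that
$$\Pr\{\Delta>C(1+r+\ln k)\}\le(Ce^{-r})^k. \tag{21}$$
Put $L=L_N-2r-\ln k$ and $h=L+r-\ln L+\ln 2k$. Both equal $K+O(\ln K)$. Let $\kappa=\kappa(L)$.

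*Initial groups.* To each particle with $S_u-\Psi_0\ge-(1-\alpha)K$ assign $z_u=\min\{S_u-\Psi_0,-\alpha K\}$. The weights $e^{z_u}$ total at least $1$, and each is at most $1/(2k)$. So we can form $k$ disjoint groups, each of weight between $1/(2k)$ and $1/k$. From each group start an independent walk in the strip, at heights $x_u=z_u+h$. These heights satisfy the assumptions of Lemma 6.

A height $y$ at time $t$ represents the position $y+\Psi_0-h-\kappa t$. We choose the marks and the coupling so that, at every time, the good particles are matched to distinct particles of the real system at positions at least as high. This holds at time $0$.

*The $N$-particle system.* Put $N_1=\lfloor N/k\rfloor$. Mark a particle if at least $N_1$ other living particles of its group are at least as high. This marking has capacity $N_1$, and it leaves at most $N$ good particles in all. Give the $j$-th highest good particle the same $b$ steps as the $j$-th highest real particle, and use independent steps elsewhere. The real system keeps its $N$ highest children, so the matching persists.

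*The trellis.* Each good particle occupies its own state, and its children follow the branches leaving that state. The other particles use independent steps. Mark a living child of a good particle if another such child enters the same state at least as high. Two given branches enter the same state with probability at most $1/N$, independently of the steps, so the capacity is $N_1=N$. The good children occupy distinct states, and the real particle in each of those states is at least as high.

*End of the block.* We have $e^{L+r}=NK^3e^{-r}/k$. By Lemma 6, each group fails with probability at most $Ce^{-r}$, independently of the others. Suppose that some group succeeds, and put
$$m=\Psi_0-\kappa T+\ln(c_1/2k).$$
The good particles counted in Lemma 6 represent positions $S$ with $-(1-\alpha)K\le S-m\le-\alpha K$ and $\sum e^{S-m}\ge1$. Hence $\Psi_T\ge m$. By (6), $(\kappa-\kappa_N)T\le C(1+r+\ln k)$, and (21) follows.

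Take $k=1$ and integrate (21) over $r$. Together with $\Delta\le CK^3$, this gives $\mathbb E\,\Delta\le C$. For the $N$-particle system, instead fix $r$ so that the right side of (21) is at most $e^{-k}$. Then
$$\mathbb E\,e^\Delta\le C+\sum_{k\ge1}C(k+1)^Ce^{-k}+e^{CK^3-\lfloor K^4\rfloor}\le C .\qquad\square$$

## XI. Derivation of the speed, the distortion and the correct-decoding exponent

Take $L=L_N$ in Lemmas 3 and 4, so that $Ne^{-L}=K^{-3}$. By (6), any quantity of the form $\kappa_N+O(K^{-3})$ can be written as
$$\frac{\pi^2\sigma^2}{2(L_N+O(1))^2}=\frac{\pi^2\sigma^2}{2K^2}-\frac{3\pi^2\sigma^2\ln K}{K^3}+O(K^{-3}). \tag{22}$$

Starting from a single root, the $N$-particle system has $N$ particles after $\lceil\log_bN\rceil$ stages. For the trellis, let these first stages fan out to all $N$ states. Applying Lemma 7 to the successive blocks gives, in both systems,
$$\liminf_{n\to\infty}\frac1n\,\mathbb E\,S_n^*\ \ge\ -\kappa_N-CK^{-3}. \tag{23}$$

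*Proof of Theorem 4:* By Lemma 4, every search with $\mathbb E\,\mathcal N\le Nn$ has $\limsup\frac1n\mathbb E\,S\le-\kappa_N+CK^{-3}$. The $N$-particle system is such a search, and it satisfies (23). Now use (22) and $\zeta=v+\xi/\theta$. $\square$

*Proof of Theorem 1:* Fix any tree code, and let $\mathcal F_t$ be generated by the first $t\ell$ source letters. By symmetry, the step on each branch of the next stage has the law of $\xi$ given $\mathcal F_t$, whatever its label. Lemma 3 with $\rho=1/2$ and Jensen's inequality give
$$\frac1n\,\mathbb E\,S_n^*\le\frac{L_N}n-\kappa_N+CK^{-3}.$$
Repeating the code and its encoder changes neither the distortion nor the number of survivors, so the term $L_N/n$ can be dropped. By (5), $D_N\ge D+(\kappa_N-CK^{-3})/(s\ell)$.

In the other direction, draw the labels independently from $Q$. Given the source sequence, the steps are independent copies of $\xi$. The $M$-algorithm is then the $N$-particle system, and the Viterbi algorithm on the random trellis is the second system of Section X. By (23), both have limiting mean distortion at most $D+(\kappa_N+CK^{-3})/(s\ell)$. Some code in each ensemble is at least as good as the average, and (22) completes the proof. $\square$

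*Proof of Theorem 2:* Let $\hat{\mathbf x}(\mathbf y)$ be the codeword of the decoded path. Regard the decoder as an encoder for the uniform source on $\mathcal Y$, and let $S$ be the position of its output. Then
$$b^{-n}\sum_{\mathbf y}P\big(\mathbf y\mid\hat{\mathbf x}(\mathbf y)\big)=e^{-n\ell E_c(R)}\;\mathbb E\,e^{S/s}, \tag{24}$$
and the left side is the probability of correct decoding. The maximizer $s$ in (1) increases with $R$ and equals $1$ at capacity, so here $s>1$.

Lemma 3 with $\rho=1/s$ bounds the exponent from below by $E_c(R)+\kappa_N/(s\ell)-CK^{-3}$. For the random tree code with the $M$-algorithm, Jensen's inequality and (23) bound it from above by $E_c(R)+\kappa_N/(s\ell)+CK^{-3}$. Now use (22). $\square$

## XII. Derivation of the failure exponent

Write $\lambda=\lambda(\varepsilon)$, so that $\lambda^{-3}\asymp\varepsilon^{3/2}$. By (5), encoding fails when the output lies below $-ns\ell\varepsilon$. For $L=\lambda-1$ and small $\varepsilon$, (5) and (6) give
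$$\kappa(L)\ge s\ell\varepsilon+c\lambda^{-3}. \tag{25}$$

*Proof of Theorem 3(a):* Apply Lemma 3 with this $L$ and $\rho=1/2$. By Markov's inequality,
$$1-P_f\le\exp\big\{L-cn\lambda^{-3}+CnNe^{-\lambda}\big\}.$$
This tends to $0$ when $N/N_\varepsilon$ is below a small constant. $\square$

*Proof of Theorem 3(b), lower bound on the exponent:* Let $N'=\lceil C'N_\varepsilon\rceil$. For fixed $C'$ and small $\varepsilon$ we have $L_{N'}=\lambda+\ln C'+O(1)$, with the $O(1)$ independent of $C'$. Apply Lemma 7 with $N'$ in place of $N$. Then $T\asymp\lambda^3$ and $\mathbb E\,e^\Delta\le e^{C_2}$, where $C_2$ does not depend on $C'$. Choose $C'$ so large that
$$(s\ell\varepsilon-\kappa_{N'})\,T\ge C_2+1 .$$
Apply Markov's inequality to the product of $e^\Delta$ over the blocks. It shows that an $N'$-particle system fails with probability at most $Ae^{-n/T}$, where $A$ does not depend on $n$.

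Now let $N\ge N'$. Once the $M$-algorithm has $N$ survivors, form $\lfloor N/N'\rfloor$ disjoint groups of size $N'$, and start an independent $N'$-particle system from each. Under the coupling by rank of Lemma 7, the $M$-algorithm dominates their union. So it fails only if all of them fail, and its exponent per stage is at least
$$\lfloor N/N'\rfloor/T\ \ge\ cNe^{-\lambda}.$$

*Upper bound on the exponent:* Since $b\,\mathbb E\,e^\xi=1$ and $\xi$ is not constant, there is $\gamma<1$ with $p\triangleq\Pr\{be^\xi\le\gamma\}>0$. Fix $\rho<1$ with $b(\gamma/b)^\rho<1$. Take $G$ and $a$ for this $\rho$ and $L=\lambda-1$, and give a survivor at time $t$ the height $y=S+\kappa t$.

Define a new law $\widetilde{\Pr}$ for the run of the $M$-algorithm. Call a survivor *forced* if its height exceeds $a-B$. The $b$ steps leaving a forced survivor are conditioned on $be^\xi\le\gamma$, and all other steps keep their law. The children of a forced survivor are lower than their parent, so no height ever exceeds $a$. By (25), for large $n$ encoding fails with $\widetilde{\Pr}$-probability $1$.

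For a forced survivor at height $y$ we have $G(y)\ge c$. By (8), the sum of $G$ over its children is at most
$$b(\gamma/b)^\rho e^{\rho\kappa}G(y)\le G(y)-c .$$
For the other survivors (9) applies. The sum of $G$ over the list starts at $0$ and stays nonnegative. Hence the total number $\mathcal N_f$ of forced survivors before depth $n$ satisfies $\widetilde{\mathbb E}\,\mathcal N_f\le CnNe^{-\lambda}$. By the data-processing inequality for divergence,
$$-\ln P_f\ \le\ D\big(\widetilde{\Pr}\,\|\,\Pr\big)=b\ln(1/p)\;\widetilde{\mathbb E}\,\mathcal N_f\ \le\ CnNe^{-\lambda}.\qquad\square$$

## References

[1] S. Tridenski and R. Zamir, "Analogy and duality between random channel coding and lossy source coding," arXiv:1701.07707, 2017.

[2] É. Brunet, B. Derrida, A. H. Mueller and S. Munier, "Phenomenological theory giving the full statistics of the position of fluctuating pulled fronts," *Phys. Rev. E*, vol. 73, 056126, 2006.

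[3] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[4] R. G. Gallager, "Tree encoding for symmetric sources with a distortion measure," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[5] A. J. Viterbi and J. K. Omura, "Trellis encoding of memoryless discrete-time sources with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[6] G. Zhou and Z. Zhang, "On the redundancy of trellis lossy source coding," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[7] I. Hen and N. Merhav, "On the error exponent of trellis source coding," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, 1997.

[9] J. Bérard and J.-B. Gouéré, "Brunet–Derrida behavior of branching-selection particle systems on the line," *Commun. Math. Phys.*, vol. 298, 2010.

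[10] R. Pemantle, "Search cost for a nearly optimal path in a binary tree," *Ann. Appl. Probab.*, vol. 19, 2009.

[11] N. Gantert, Y. Hu and Z. Shi, "Asymptotics for the survival probability in a killed branching random walk," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 47, 2011.

[12] J. Berestycki, N. Berestycki and J. Schweinsberg, "The genealogy of branching Brownian motion with absorption," *Ann. Probab.*, vol. 41, 2013.

[13] P. Maillard, "Speed and fluctuations of $N$-particle branching Brownian motion with spatial selection," *Probab. Theory Relat. Fields*, vol. 166, 2016.

[14] C. Mueller, L. Mytnik and J. Quastel, "Effect of noise on front propagation in reaction-diffusion equations of KPP type," *Invent. Math.*, vol. 184, 2011.

[15] B. Meerson and P. V. Sasorov, "Negative velocity fluctuations of pulled reaction fronts," *Phys. Rev. E*, vol. 84, 030101(R), 2011.
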